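# The Frugal Continual Learner: An Agent That Forgets No More Than It Must

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ideal Continual Learner (ICL) of Peng, Giampouras and Vidal avoids forgetting by storing all common solutions of the past tasks. For linear regression in $\mathbb R^n$, this takes on the order of $n^2$ numbers. We determine exactly what can be achieved with less. For every fixed schedule of tasks, the minimax forgetting has the same limit at all memory budgets between $\omega(n)$ and $o(n^2)$ bits, and this limit is the value of an elementary game. It is attained by the *Frugal Continual Learner* (FCL), which rehearses a few synthetic samples and then partially undoes its own updates. For a single pass we find the value in closed form for every number $T$ of tasks. It increases to $1/(4e)$: on long streams, any loss above this constant can be guaranteed on every task with $O(n)$ bits, while any loss below it requires $\Omega(n^2)$ bits, even on average over tasks. With $kT$ visits, the best possible loss is asymptotic to $(1-T^{-2})/(12k^2)$, and the cyclic schedule attains it.

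## 1 Introduction

A continual learner sees its tasks one at a time and must end with a single model that solves them all. Peng et al. (2023) showed that this is possible whenever the tasks share a minimizer. Their learner, ICL, maintains the set $\mathcal K_t$ of common minimizers of the first $t$ tasks. They prove that $\mathcal K_t$ is *sufficient* for never forgetting. They also argue that it is *minimal*, because any discarded point might be the only solution of a later task.

In linear regression, $\mathcal K_t$ is an affine subspace of $\mathbb R^n$, so storing it can cost as much as storing an $n\times n$ matrix. This is out of reach for large models. At the other extreme, a learner that keeps only its weights and trains each task to convergence can end with average loss close to $1$, the trivial guarantee of the zero predictor (Evron et al., 2022). Practical methods lie between these extremes, which raises two questions.

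**(Q1)** *How much must a learner forget if it cannot afford $\mathcal K_t$?* Quadratic memory is known to be necessary below some small constant loss (Dagan et al., 2019), and related bounds appear in Arjevani and Shamir (2015) and Xu (2026). To our knowledge, neither the threshold nor a learner that attains it was known.

**(Q2)** *How much do revisits help such a learner, and in which order should they come?* Known rates concern particular algorithms, or hold up to constants for restricted classes of algorithms (Appendix B).

The arguments for ICL do not extend to these questions. Its sufficiency is an induction on an identity for the set $\mathcal K_t$, which can no longer be stored. Its minimality shows that confusing two sets causes *some* loss, but not how much. Once loss is tolerated, a learner may confuse most pairs of sets and hedge between them.

**Our Contributions.** We answer both questions for continual linear regression.

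- We attach a number $V(\tau)$ to each schedule $\tau$. FCL comes arbitrarily close to $V(\tau)$ with memory linear in $n$, and no learner with subquadratic memory does better. The lower bound places no restriction on computation or on what is stored.
- For (Q1), we compute $V(\tau)$ for a single pass and obtain the sharp threshold $1/(4e)\approx0.092$.
- For (Q2), we find the optimal rate with its leading constant, and show that the cyclic schedule is optimal to leading order.

| Section | Message |
|---|---|
| §2.2, §2.3 | The leapfrog game and the definition of FCL |
| §2.4 | FCL is sufficient (Theorem 1) and its forgetting is minimal (Theorem 2) |
| §3.1 | A single pass costs $1/(4e)$ (Theorem 3, Corollary 2) |
| §3.2 | $k$ passes cost about $1/(12k^2)$, and cycling is best (Theorem 4) |

*Table 1: A guide to the results. All proofs are in Appendix C.*

## 2 Continual Learning Basics: Bounded Memory

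### 2.1 Problem Setup

Task $t\in[T]$ has data $(X_t,y_t)$ and loss $L_t(w)=\|X_tw-y_t\|^2$, where $w\in\mathbb R^n$. We use the normalization of Evron et al. (2022).

**Assumption 1 (Shared Model).** Every $X_t$ has spectral norm at most $1$, and there is a $w^*$ with $\|w^*\|\le1$ and $y_t=X_tw^*$ for all $t$.

If $w^*$ is only a common minimizer, projecting $y_t$ onto the range of $X_t$ restores the assumption and turns $L_t$ into the excess loss.

A *schedule* is a surjection $\tau:[N]\to[T]$, fixed in advance. Visit $i$ presents task $\tau(i)$. Let $k_{\max}$ be the largest number of visits to one task.

**Definition 1 ($S$-Bit Learner).** Starting from a fixed state $M_0$, the learner computes states $M_i=f_i(M_{i-1},X_{\tau(i)},y_{\tau(i)})\in\{0,1\}^S$ and outputs $\hat w=f(M_N)\in\mathbb R^n$. The maps are arbitrary measurable functions. They may depend on $\tau$ and on a shared random seed, which is not charged to memory.

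The *minimax forgetting* is
$$F(\tau;n,S)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\max_t L_t(\hat w),$$
where instances satisfy Assumption 1. For a probability vector $\mu$ on $[T]$, define $F_\mu$ in the same way with $\sum_t\mu_tL_t$ in place of the maximum.

### 2.2 The Leapfrog Game

Place $T$ particles at the origin of the real line. At visit $i$, particle $\tau(i)$ may jump anywhere while the others stay still. The particles must remain close together throughout and finish close to the point $1$.

Let $m_{t,i}$ be the position of particle $t$ just before visit $i$, and let $m_{t,N+1}$ be its final position. Its trajectory $m_t$ lies in the subspace
$$\mathcal S_t=\{m\in\mathbb R^{N+1}: m_1=0,\ \ m_{i+1}=m_i\text{ whenever }\tau(i)\ne t\}.$$

**Definition 2 (Leapfrog Value).** With variances taken over $t\sim\mu$, set
$$V_\mu(\tau)=\min_{m_t\in\mathcal S_t}\ \max\Big\{\max_{i\le N}\operatorname{Var}_\mu(m_{t,i}),\ \sum_t\mu_t(1-m_{t,N+1})^2\Big\},\qquad V(\tau)=\max_\mu V_\mu(\tau).$$

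These numbers lie in $[0,1]$. They involve neither the dimension nor the memory.

### 2.3 The Frugal Continual Learner (FCL)

FCL keeps a buffer of samples $(a_j,b_j)\in\mathbb R^n\times\mathbb R$. The buffer determines a ridge regression problem
$$\min_w\ \|w\|^2+\sum_j(\langle a_j,w\rangle-b_j)^2,\tag{1}$$
with minimizer $v$ and minimum value $\rho$. For $\ell\in\mathbb R_{\ge0}^{N+1}$, write $\|z\|_\ell^2=\sum_i\ell_iz_i^2$.

**Definition 3 (FCL).** Fix $\varepsilon\in(0,1]$, let $\gamma=\varepsilon^2/8$, and start with an empty buffer.

1. *Training.* During a visit to task $t$, repeat the following while $\|y_t-X_tv\|>\varepsilon$. Let $u$ be the unit vector along $y_t-X_tv$. Append the sample $(X_t^\top u,\ \langle y_t,u\rangle)$, with its input rounded to a $\gamma$-net of the unit ball and its label rounded to a multiple of $\gamma$. Record the visit number and update $v$.

2. *Read-out.* Let $(v_i,\rho_i)$ solve (1) for the buffer as it stood after visit $i$, with $v_0=0$ and $\rho_0=0$. Put $\ell_i=\rho_i-\rho_{i-1}$ for $i\le N$, and $\ell_{N+1}=(1+\varepsilon)^2-\rho_N$. Solve the convex program
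$$\min\ \max_t\|z-m_t\|_\ell^2\quad\text{over } z,m_t\in[0,1]^{N+1}\text{ with } z_{N+1}=1,\ m_t\in\mathcal S_t,\tag{2}$$
and output
$$\hat w=\sum_{i=1}^N(1-z_i)(v_i-v_{i-1}).\tag{3}$$

Thus $z_i$ is the fraction of the $i$-th update that FCL takes back. Its entire state is the buffer with the visit numbers.

### 2.4 FCL is Sufficient and Minimal

**Sufficiency.** The size of the buffer depends only on $\varepsilon$.

**Theorem 1 (Sufficiency).** Under Assumption 1, FCL stores at most $16/\varepsilon^2$ samples, using $O\big(\varepsilon^{-2}(n\log(2/\varepsilon)+\log N)\big)$ bits, and
$$\max_tL_t(\hat w)\le\Big(\sqrt{V(\tau)}+(k_{\max}+1)\varepsilon\Big)^2.$$
If the maximum in (2) is replaced by the $\mu$-average, the same bound holds for $\sum_t\mu_tL_t(\hat w)$ with $V_\mu(\tau)$ in place of $V(\tau)$.

The game arises as follows. After adding one coordinate per stored sample, the $N$ updates and the remaining error are $N+1$ orthogonal vectors. The output error has coefficients $z$ along them. Task $t$ barely sees the error left at the end of any of its own visits, and combinations of those errors have coefficients in $\mathcal S_t$. Hence task $t$ pays essentially only for the distance from $z$ to $\mathcal S_t$.

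**Minimality.** A learner with $n^{1.99}$ bits could keep sketches, low-rank Hessians, or many more samples. None of this improves the worst case.

**Theorem 2 (Minimality).** For every $\tau$, $\mu$ and $\delta>0$ there are $c>0$ and $n_0$ such that
$$F_\mu(\tau;n,S)\ge V_\mu(\tau)-\delta\qquad\text{whenever } n\ge n_0\text{ and }S\le cn^2 .$$

The proof splits $w^*$ into $N+1$ random pieces and hides sums of consecutive pieces inside large random null spaces. Each visit can uncover one more piece. The difficulty is that a visit also filters noise out of whatever the learner already knows about the later pieces, so small leaks are amplified. We show that each visit multiplies the leaked information by at most a constant and adds only a small multiple of $n$. The last piece therefore stays hidden.

Since $F\ge F_\mu$ for every $\mu$, the two theorems match.

**Corollary 1 (Linear Memory = Subquadratic Memory).** If $S_n/n\to\infty$ and $S_n/n^2\to0$, then $F(\tau;n,S_n)\to V(\tau)$ and $F_\mu(\tau;n,S_n)\to V_\mu(\tau)$.

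## 3 Examples of FCL

### 3.1 A Single Pass

#### 3.1.1 Background and Problem Setup

Let $N=T\ge2$ and $\tau(t)=t$, as for ICL. Write $V_T$ for the value of this schedule.

**Theorem 3 (Single Pass).** Let $\nu=T-1$ and $q=(\sqrt{4\nu^2+1}-1)/(2\nu)$. Then
$$V_T=\max_{\lambda\ge0}\ \nu e^{-\lambda}\tanh\frac{\lambda}{4\nu}=\nu\,q^{2\nu}\,\frac{1-q}{1+q}.$$
In particular, $V_2=(5\sqrt5-11)/2\approx0.0902$, and $V_T$ increases to $1/(4e)\approx0.0920$.

So an arbitrarily long stream costs only two percent more than a stream of two tasks.

**Corollary 2 (The Threshold).** Let $\delta\in(0,1)$.

1. A deterministic single-pass learner with $O(\delta^{-2}n\log(2/\delta))$ bits guarantees $\max_tL_t(\hat w)\le\frac1{4e}+\delta$ for all $T$.
2. There are $c>0$, $n_0$ and $T_0$, depending only on $\delta$, with the following property. For $n\ge n_0$ and $T\ge T_0$, every single-pass learner with at most $cn^2$ bits has $\mathbb E\frac1T\sum_tL_t(\hat w)\ge\frac1{4e}-\delta$ on some instance.

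The exponent $2$ is the right one. Storing the summed normal equations with $O(\log(nT/\delta))$ bits per entry brings the loss below $\delta$.

#### 3.1.2 Implementing FCL

In a single pass there is no need to solve (2). With $s_t=(1+\varepsilon)^2-\rho_t$, the explicit output
$$\hat w=v_T-\sqrt{s_T}\,\sum_{t=1}^{T-1}\frac{v_{t+1}-v_t}{\sqrt{s_t}+\sqrt{s_{t+1}}}\tag{4}$$
satisfies the worst-task bound of Theorem 1 (Appendix C.4). Training does not use $T$, so (4) can be evaluated at any point of the stream.

**Example 1 (Training Model ≠ Output Model).** In $\mathbb R^2$, let $w^*=(0,1)$, $X_1=[1\ \ 0]$ and $X_2=[1\ \ 1]/\sqrt2$. As $\varepsilon\to0$ we have $v_1=0$ and $v_2\to(\frac12,\frac12)$, whose loss on task 1 is $\frac14$. Formula (4) returns $v_2/(1+1/\sqrt2)$ in the limit. Its loss is about $0.086$ on both tasks.

#### 3.1.3 Connections to Existing Methods

Replay buffers, quadratic regularizers and gradient projections are all covered by Definition 1 when stored at finite precision. With subquadratic storage, none of them beats $1/(4e)$ in the worst case. FCL shows that a constant number of samples reaches this limit to any fixed accuracy, provided that the samples are synthesized from residuals and the output is separated from the training model.

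### 3.2 Repeated Visits

#### 3.2.1 Background and Problem Setup

The *cyclic* schedule repeats $1,\dots,T$ for $k$ passes. For $k\ge T\ge3$, sequential training without memory has worst-case average loss of order at least $T/k$ (Evron et al., 2022; see also Swartworth et al., 2023). With $O(1)$ stored vectors one can instead collect one gradient of the average loss per pass. Chebyshev acceleration then guarantees *average* loss $1/(2k+1)^2$ (Nemirovsky, 1992).

#### 3.2.2 Cyclic Schedule ≈ Best Schedule

**Theorem 4 (Repeated Visits).** Let $T\ge2$. Every schedule $\tau$ with $N=kT$ visits satisfies
$$V(\tau)\ \ge\ V_{\rm uniform}(\tau)\ \ge\ \frac{1-T^{-2}}{3(2k+1)^2}.$$
The cyclic schedule with $k$ passes satisfies
$$V(\tau)\ \le\ \frac{1-T^{-2}}{3(2k-1)^2}.$$

For large $k$, FCL therefore improves on the Chebyshev guarantee by a factor of $4$ for two tasks and by a factor of $3$ for many. Its guarantee also holds for every task separately. By Theorem 1, a buffer of $O(k^4/\eta^2)$ samples comes within a factor $1+\eta$ of the cyclic value for $\eta\in(0,1)$, whatever $T$ and $n$ are.

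**Remark 1 (Worst Task ≈ Average Task).** The lower bound concerns the average loss and the upper bound concerns the worst task. To leading order, protecting every task is free.

## 4 Conclusion

ICL shows that storing all common solutions eliminates forgetting. For linear regression, we have found the exact price of storing substantially less. It is the leapfrog value of the schedule, and linear memory already attains it.

The results have limitations. The constant $c$ in Theorem 2 decays at least exponentially in $N$ in our proof, so the theorem describes a fixed schedule in high dimension. Schedules that are random and hidden from the adversary, or chosen adaptively, define different games. The output is required to be a linear predictor. Finally, the orthogonality behind Theorem 1 relies on the solution sets being affine, and we do not know the threshold for general convex tasks.

## A Structure of the Appendix

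Appendix B discusses related work and the origins of our techniques. Appendix C contains the proofs.

## B Related Works

**Memory in Continual Learning.** Knoblauch et al. (2020) and Chen et al. (2022) show that memory must grow with the number of tasks for rich task families. Nair et al. (2026) extend ICL to conflicting tasks with quadratic storage. Li et al. (2025) relate the rank of a quadratic regularizer to its risk on two tasks. For random task orders, see Levinstein et al. (2025) and Schliserman and Koren (2026).

**Quadratic Lower Bounds.** Three works are closest to Theorem 2.

- Dagan et al. (2019) prove that single-pass regression to a small, unspecified constant loss needs $\Omega(n^2)$ bits.
- Arjevani and Shamir (2015) prove a quadratic bound for one round of distributed optimization. They also prove an $\Omega(1/k^2)$ error bound for $k$ rounds under a span assumption. For two alternating tasks, the cells of Appendix C.3 follow the pattern of their chain of quadratics.
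- Xu (2026) obtains memory laws, including a sharp tolerance window, for a two-stage model in which the history is compressed and one new query is then fitted.

Each of the bit lower bounds just described concerns a single round of compression. Our constants require following information through every visit, since $V_T$ is strictly increasing in $T$.

**Techniques.** Updates that are mutually orthogonal and orthogonal to the remaining error come from minimal-error methods (Craig, 1955; Gearhart and Koshy, 1989; Rieger, 2022; Hegland and Rieger, 2023). The training phase of FCL is a rounded method of this kind. Giving each sample its own extra coordinate is a device of Freund and Schapire (1999). The read-out and its exact optimality are, to our knowledge, new.

The lower bound follows the round-by-round pattern of pointer chasing (Nisan and Wigderson, 1993). Vectors hidden in random subspaces appear in Klartag and Regev (2011). Charging one memory state for many replicas is an idea used by Marsden et al. (2022), and Xu (2026) also argues through replicas. The density in Lemma 2 is a case of the Blaschke–Petkantschin formula, which we derive directly.

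## C Proofs

Logarithms are natural. Besides the minimax theorem and the chain rules of information theory, we use three standard facts.

- **(DV)** The Donsker–Varadhan inequality: $\mathbb E_Pf\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.
- **(SA)** The divergence of a joint law from a product law is at least the sum of the divergences of its marginals.
- **(SV)** Let $d\le n$. With probability at least $1-2e^{-ns^2/2}$, all singular values of an $n\times d$ matrix with independent $\mathcal N(0,1/n)$ entries lie within $\sqrt{d/n}+s$ of $1$ (Davidson and Szarek, 2001).

### C.1 Two Forms of the Value

For $\ell\in\mathbb R^{N+1}_{\ge0}$ define
$$\Phi(\ell,\mu)=\min\Big\{\sum_t\mu_t\|z-m_t\|_\ell^2:\ z_{N+1}=1,\ m_t\in\mathcal S_t\Big\}.$$

**Lemma 1.** The function $\Phi$ is continuous, and homogeneous of degree one in $\ell$. The maximum of $\Phi(\ell,\mu)$ over probability vectors $\ell$ is $V_\mu(\tau)$. The value of (2) is $\max_\mu\Phi(\ell,\mu)\le V(\tau)\sum_i\ell_i$.

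*Proof.* Clipping all entries to $[0,1]$ preserves the constraints and does not increase any $|z_i-m_{t,i}|$. So we may minimize over a compact convex set, which gives continuity. Homogeneity is clear.

The objective is convex in $(z,m)$ and linear in each of $\ell$ and $\mu$. The minimax theorem in $\ell$ gives
$$\max_\ell\Phi(\ell,\mu)=\min_{z,m}\ \max_{i\le N+1}\ \sum_t\mu_t(z_i-m_{t,i})^2 .$$
For $i\le N$ the best $z_i$ is the $\mu$-mean of the $m_{t,i}$, while $z_{N+1}=1$. This is Definition 2. The minimax theorem in $\mu$ gives the last claim. ∎

### C.2 Proof of Theorem 1

**Lifting.** Give the $j$-th stored sample its own coordinate $\xi_j$, and consider the equations
$$\langle a_j,w\rangle+\xi_j=b_j$$
for the samples stored so far. Their minimum-norm solution $\tilde v$ has first component $v$ and squared norm $\rho$. It vanishes on the coordinates of samples not yet stored.

Put $\xi_j^*=b_j-\langle a_j,w^*\rangle$. Before rounding, every sample is fitted exactly by $w^*$, so $|\xi^*_j|\le2\gamma$. The point $\tilde w^*=(w^*,\xi^*)$ solves all the equations. Hence $\tilde v$ is the orthogonal projection of $\tilde w^*$ onto the span of the current normal vectors, and these spans are nested. With $J$ samples stored,
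$$\rho\le\|\tilde w^*\|^2\le1+4\gamma^2J=1+J\varepsilon^4/16.\tag{5}$$

**Buffer size.** Suppose that $J\le16/\varepsilon^2$ samples are stored and one more, $(a,b)$, is appended. By (5), $\|v\|\le2$ beforehand. Therefore
$$b-\langle a,v\rangle\ge\|y_t-X_tv\|-3\gamma\ge\varepsilon/2 .$$
The new equation has a normal vector of squared norm at most $2$, so $\tilde v$ moves by at least $\varepsilon/\sqrt8$. By Pythagoras, $\rho$ increases by at least $\varepsilon^2/8$. The same was true of all earlier samples, so (5) gives
$$(J+1)\varepsilon^2/8\le1+(J+1)\varepsilon^2/16,$$
that is, $J+1\le16/\varepsilon^2$. By induction the buffer never exceeds this size. Thus every loop terminates, and $\|\tilde w^*\|^2\le1+\varepsilon^2$ at the end. The unit ball has a $\gamma$-net with at most $(3/\gamma)^n$ points, which gives the bit count.

**Loss.** Let $\tilde v_i$ be the lifted solution after visit $i$. Put $\Delta_i=\tilde v_i-\tilde v_{i-1}$ for $i\le N$, and $\Delta_{N+1}=\tilde w^*-\tilde v_N$. These vectors are pairwise orthogonal, and $\|\Delta_i\|^2\le\ell_i$.

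By (3), $w^*-\hat w$ is the first component of $\sum_iz_i\Delta_i$. For $m_t\in\mathcal S_t$, summation by parts gives
$$\sum_{i=1}^{N+1}z_i\Delta_i=\sum_{i=1}^{N+1}(z_i-m_{t,i})\Delta_i+\sum_{\sigma:\tau(\sigma)=t}(m_{t,\sigma+1}-m_{t,\sigma})(\tilde w^*-\tilde v_\sigma).$$
Take first components and apply $X_t$. The stopping rule gives $\|X_t(w^*-v_\sigma)\|\le\varepsilon$ whenever $\tau(\sigma)=t$. So, if $m_t$ has entries in $[0,1]$,
$$\sqrt{L_t(\hat w)}\le\|z-m_t\|_\ell+k_{\max}\varepsilon.\tag{6}$$
Since $\sum_i\ell_i=(1+\varepsilon)^2$, Lemma 1 bounds the first term by $(1+\varepsilon)\sqrt{V(\tau)}\le\sqrt{V(\tau)}+\varepsilon$. The weighted statement follows from (6) by the triangle inequality in $L^2(\mu)$. ∎

### C.3 Proof of Theorem 2

Call $(u,E)$ a *flag* if $E$ is an $r$-dimensional subspace of $\mathbb R^n$ and $u$ is a unit vector in $E$. A flag is *uniform* if $E$ is uniformly distributed and $u$ is uniform on its unit sphere. The next lemma says that even a large amount of information about $E$ reveals little about $u$.

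**Lemma 2.** Let $8\le r\le n$, and let $p$ be an integer with $1\le p\le r/4$. Let $Q$ be the law of $K$ independent uniform flags $(u,E)=(u_j,E_j)_{j\le K}$, and let $P$ be any law of $K$ flags. Put
$$A=\mathrm{KL}(P_E\|Q_E),\qquad B=\mathbb E_{E\sim P_E}\mathrm{KL}(P_{u|E}\|Q_{u|E}).$$
Then
$$\mathrm{KL}(P_u\|Q_u)\le\frac Ap+\Big(1+\frac{2n}r\Big)B+\frac{4Kpn}{r}.$$

*Proof.* Assume that $A$ and $B$ are finite. Draw $E\sim P_E$, and then draw $p$ independent replicas $U=(u^1,\dots,u^p)$ from $P_{u|E}$. Call the joint law $P'$, and define $Q'$ from $Q$ in the same way. Then $\mathrm{KL}(P'\|Q')=A+pB$. For $1\le a<p$ put
$$F_{j,a}=\operatorname{span}(u_j^1,\dots,u_j^a),\qquad \zeta_{j,a}=\operatorname{dist}(u_j^{a+1},F_{j,a})^2 .$$
We have $\dim F_{j,a}=a$ almost surely under $Q'$, and hence under $P'$.

*The density of $Q'_U$.* Under $Q'$, given $u_j^1,\dots,u_j^a$, the subspace $E_j$ is uniform among those containing $F=F_{j,a}$. So the conditional law of $u_j^{a+1}$ is invariant under $O(F)\times O(F^\perp)$, and $\zeta_{j,a}\sim\mathrm{Beta}(\frac{r-a}2,\frac a2)$. The uniform law on the sphere of $\mathbb R^n$ has the same invariance, with $\mathrm{Beta}(\frac{n-a}2,\frac a2)$ instead.

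The density ratio is therefore a constant times $\zeta_{j,a}^{-(n-r)/2}$. The constant is at most $1$, because $\zeta_{j,a}\le1$ and the ratio integrates to $1$. Consequently
$$\frac{dQ'_U}{dQ_u^{\otimes p}}\le\prod_{j,a}\zeta_{j,a}^{-n/2}.$$
By (SA) and data processing,
$$p\,\mathrm{KL}(P_u\|Q_u)\le\mathrm{KL}(P'_U\|Q_u^{\otimes p})\le A+pB+\frac n2\sum_{j,a}\mathbb E_{P'}\log\frac1{\zeta_{j,a}}.\tag{7}$$

*The last sum.* Let $\zeta\sim\mathrm{Beta}(\frac{r-a}2,\frac a2)$ and $x=\frac r4-\frac a2\ge\frac r8\ge1$. The trigamma function satisfies $\psi'(y)\le2/y$ for $y\ge1$. Hence
$$\log\mathbb E\zeta^{-r/4}=\log\frac{\Gamma(x)\,\Gamma(x+\frac r4+\frac a2)}{\Gamma(x+\frac r4)\,\Gamma(x+\frac a2)}=\int_0^{r/4}\!\!\int_0^{a/2}\psi'(x+s+s')\,ds\,ds'\le2a .$$
Condition on $(E,u^1,\dots,u^a)$ and apply (DV) to $u^{a+1}$, with reference law $Q_{u|E}$. Under that law, $\zeta_{1,a},\dots,\zeta_{K,a}$ are independent copies of $\zeta$. After averaging,
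$$\frac r4\sum_j\mathbb E_{P'}\log\frac1{\zeta_{j,a}}\le B+2Kp .$$
Sum over $a<p$, substitute into (7), and divide by $p$. ∎

**The hard instance.** If $\mu$ is a point mass, then $V_\mu=0$ and there is nothing to prove. Otherwise, use Lemma 1 to fix $\ell$ with positive entries such that
$$\sum_i\ell_i<1,\qquad\Phi(\ell,\mu)\ge V_\mu(\tau)-\delta/2 .$$
Let $\eta\in(0,\frac12)$ be a constant chosen at the end. Put $\alpha=\eta^2/(16N)$ and $r=\lceil\alpha n\rceil$.

Draw independent vectors $x_i\sim\mathcal N(0,\ell_iI/n)$ for $i\le N+1$, and set $w^*=\sum_ix_i$. For a visit $\sigma$, let $\sigma^+$ be the next visit to the same task, or $N+1$ if there is none. The *cell* of $\sigma$ is $C_\sigma=\{\sigma+1,\dots,\sigma^+\}$. The cells of task $t$ are disjoint, and their indicator vectors span $\mathcal S_t$.

Let $u_\sigma$ be the unit vector along $\sum_{i\in C_\sigma}x_i$. With fresh independent vectors $g_{\sigma,j}\sim\mathcal N(0,I/n)$, define
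$$E_\sigma=\operatorname{span}(u_\sigma,g_{\sigma,1},\dots,g_{\sigma,r-1}),\qquad Y_t=(E_\sigma)_{\tau(\sigma)=t},\qquad W_t=\sum_{\tau(\sigma)=t}E_\sigma .$$
Let $X_t$ be the orthogonal projector onto $W_t^\perp$, and let $y_t=X_tw^*$. Then $L_t(w)=\operatorname{dist}(w^*-w,W_t)^2$.

If $\sigma$ is the first visit to task $t$, then $y_t=X_t(x_1+\dots+x_\sigma)$. So the data shown at visit $i$ are a function of $Y_{\tau(i)}$ and $x_{\le i}$.

Fix the learner's seed. Let $\Pi_i=(M_1,\dots,M_i)$, and measure the leaked information by
$$D_i=I(x_{>i};\Pi_i\mid x_{\le i}),\qquad D_0=0 .$$

**Lemma 3.** Let $0<8\sqrt c\le\alpha$, $n\ge1/\sqrt c$ and $S\le cn^2$. Then $D_N\le3N(4/\alpha)^N\sqrt c\,n$.

*Proof.* Fix a visit $i$, and write $t=\tau(i)$, $Z=x_{\le i}$ and $H=x_{>i}$. Let $(u,E)$ collect the flags $(u_\sigma,E_\sigma)$ with $\tau(\sigma)=t$ and $\sigma\ge i$. Their cells are disjoint and lie beyond $i$, so given $Z$ they are independent uniform flags. The other subspaces in $Y_t$, denoted $E^-$, have cells inside $[i]$. Given $Z$, they are independent of $(u,E)$.

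*Step 1: product structure.* Given $x=(Z,H)$, the tuples $Y_1,\dots,Y_T$ are independent. For $j\le i$, each event $\{\Pi_j=\pi\}$ has the form $\bigcap_s\{Y_s\in\mathcal A_s(\pi,Z)\}$. This has two consequences.

- (a) The $Y_s$ remain independent given $(x,\Pi_j)$.
- (b) The law of $Y_t$ given $(x,\Pi_j)$ depends on $x$ only through $(Z,u)$. Indeed, this is true of its law given $x$, and we only restrict that law to $\mathcal A_t(\Pi_j,Z)$.

*Step 2: new information passes through $u$.* The chain rule gives
$$I(H;\Pi_{i-1}\mid Z)\le D_{i-1}.\tag{8}$$
The state $M_i$ is a function of $(\Pi_{i-1},Y_t,Z)$, and $u$ is a function of $H$. So (b) gives $I(H;M_i\mid\Pi_{i-1},Z)=I(u;M_i\mid\Pi_{i-1},Z)$. Therefore
$$D_i\le D_{i-1}+I(u;\Pi_i\mid Z).\tag{9}$$

*Step 3: conditioning on the current task.* Expand
$$I(H;\Pi_i\mid Y_t,Z)=\sum_{j\le i}I(H;M_j\mid\Pi_{j-1},Y_t,Z).$$
The terms with $\tau(j)=t$ vanish, including the term $j=i$. Any other term is at most
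$$I(H,Y_t;M_j\mid\Pi_{j-1},Z)=I(H;M_j\mid\Pi_{j-1},Z)+I(Y_t;M_j\mid\Pi_{j-1},x),$$
and the last summand is zero by (a). Summing and using (8) gives $I(H;\Pi_i\mid Y_t,Z)\le D_{i-1}$. Since $I(u;E^-\mid E,Z)=0$, we obtain
$$I(u;\Pi_i\mid E,Z)\le I(u;\Pi_i\mid Y_t,Z)\le D_{i-1}.\tag{10}$$

*Step 4: the recursion.* Let $p=\lceil\sqrt c\,n\rceil\le2\sqrt c\,n$. The hypotheses give $p\le r/4$ and $r\ge8$. Apply Lemma 2 to the law of $(u,E)$ given $(\Pi_i,Z)$, and average over $(\Pi_i,Z)$. The left side averages to $I(u;\Pi_i\mid Z)$. The term $A$ averages to $I(E;\Pi_i\mid Z)\le NS$, and the term $B$ averages to the left side of (10). With (9) and $K\le N$,
$$D_i\le\Big(2+\frac2\alpha\Big)D_{i-1}+\frac{NS}p+\frac{4Np}\alpha\le\frac4\alpha D_{i-1}+\frac{9N\sqrt c\,n}\alpha .$$
Summing the geometric series proves the lemma. ∎

**The last piece stays hidden.** Choose $c$ so that $3N(4/\alpha)^N\sqrt c\le\eta^3/8$. This also ensures $8\sqrt c\le\alpha$. Let $\theta$ be the unit vector along $\hat w$, or any fixed unit vector if $\hat w=0$. Let $\bar x=x_{N+1}/\sqrt{\ell_{N+1}}$.

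Since $x_{N+1}$ is independent of $x_{\le N}$, we have $I(\bar x;\theta)\le D_N$. Applying (DV) against the product of the marginals gives
$$\tfrac n4\,\mathbb E\langle\theta,\bar x\rangle^2\le D_N+\tfrac12\log2 .$$
So $\mathbb E\langle\theta,\bar x\rangle^2\le\eta^3$ for large $n$.

Let $G$ be the $n\times(Nr+1)$ matrix whose columns are the vectors $x_i/\sqrt{\ell_i}$ followed by all the $g_{\sigma,j}$. Its entries are independent $\mathcal N(0,1/n)$. We use Markov's inequality, (SV), and the law of large numbers. For all $n$ beyond a threshold that does not depend on the learner, with probability at least $1-2\eta$,
$$|\langle\theta,\bar x\rangle|\le\eta,\qquad\text{all singular values of }G\text{ lie in }[1-\eta,1+\eta],\qquad\|w^*\|\le1 .\tag{11}$$

**From hiding to loss.** Assume (11), and suppose that $\sum_t\mu_tL_t(\hat w)\le1$. Write $e=w^*-\hat w$. We have $W_t=GW_t^0$, where $W_t^0$ consists of the vectors $((\sqrt{\ell_i}\,m_i)_i,\beta)$ with $m\in\mathcal S_t$ and with $\beta$ supported on the visits of task $t$.

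We first bound $\|\hat w\|$. Fix two tasks $t\ne t'$ of positive weight. We have $\mathcal S_t\cap\mathcal S_{t'}=\{0\}$, and their $\beta$-parts have disjoint supports. So there is a constant $C_0=C_0(\tau,\ell)$ with $\|a\|\le C_0\|a-a'\|$ for all $a\in W^0_t$ and $a'\in W^0_{t'}$. By (11), the same inequality holds for $W_t$ and $W_{t'}$ with constant $3C_0$. The vector $e$ is within $\mu_t^{-1/2}$ of $W_t$ and within $\mu_{t'}^{-1/2}$ of $W_{t'}$. Hence $\|\hat w\|\le R$ for some $R=R(\tau,\ell,\mu)$ that does not depend on $\eta$ or $n$.

Next, let $G^+$ be the pseudoinverse and put $z_i=(G^+e)_i/\sqrt{\ell_i}$ for $i\le N+1$. Projecting $e$ onto the range of $G$ shows that
$$\operatorname{dist}(e,W_t)\ge(1-\eta)\operatorname{dist}(G^+e,W_t^0)\ge(1-\eta)\min_{m\in\mathcal S_t}\|z-m\|_\ell .$$
Rescaling $z$ in the definition of $\Phi$ now gives
$$\sum_t\mu_tL_t(\hat w)\ge(1-\eta)^2\,z_{N+1}^2\,\Phi(\ell,\mu).$$

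By (11), $\|G^+-G^\top\|\le3\eta$. Therefore $|(G^+\hat w)_{N+1}|\le|\langle\hat w,\bar x\rangle|+3\eta R\le4\eta R$. Since $(G^+w^*)_{N+1}=\sqrt{\ell_{N+1}}$, it follows that
$$z_{N+1}\ge1-4\eta R/\sqrt{\ell_{N+1}} .$$

So on the event (11), the weighted loss either exceeds $1$ or is at least $\Phi(\ell,\mu)-O(\eta)$, where the implied constant depends only on $(\tau,\ell,\mu)$. For small enough $\eta$,
$$\mathbb E\Big[\mathbf 1\{\|w^*\|\le1\}\sum_t\mu_tL_t(\hat w)\Big]\ge V_\mu(\tau)-\delta .$$
This holds for every seed. Averaging over seeds, some instance satisfying Assumption 1 has expected weighted loss at least $V_\mu(\tau)-\delta$. ∎

### C.4 Proofs of Theorem 3 and Corollary 2

In a single pass, $\mathcal S_t$ consists of the multiples of the indicator $\mathbf 1_{>t}$.

**Upper bound.** Let $\ell_{T+1}>0$, which suffices by continuity. Put $s_t=\sum_{i>t}\ell_i$, and choose
$$z_1=0,\qquad z_{t+1}=\frac{\sqrt{s_T}}{\sqrt{s_t}+\sqrt{s_{t+1}}}\ \ (t<T),\qquad z_{T+1}=1,\qquad m_t=h_t\mathbf 1_{>t},\quad h_t=\sqrt{s_T/s_t}.$$
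All entries lie in $[0,1]$. Since $\ell_{t+1}=s_t-s_{t+1}$ for $t<T$, telescoping gives
$$\sum_{i>t}\ell_iz_i=\sqrt{s_Ts_t}=h_ts_t .\tag{12}$$
Therefore every task has the same cost:
$$\|z-m_t\|_\ell^2=\|z\|_\ell^2-s_T=s_T\sum_{j<T}\frac{\sqrt{s_j}-\sqrt{s_{j+1}}}{\sqrt{s_j}+\sqrt{s_{j+1}}}=s_T\sum_{j<T}\tanh\Big(\frac14\log\frac{s_j}{s_{j+1}}\Big).\tag{13}$$
Let $\lambda=\log(s_1/s_T)$ and $\varphi(\lambda)=\nu e^{-\lambda}\tanh\frac\lambda{4\nu}$. By concavity of $\tanh$ on $[0,\infty)$, the cost (13) is at most $s_1\varphi(\lambda)$. Lemma 1 now gives $V_T\le\max\varphi$. With this $z$, formula (3) becomes (4), and (6) gives the guarantee claimed for (4).

**The maximum.** We have $(\log\varphi)'(\lambda)=-1+1/(2\nu\sinh\frac\lambda{2\nu})$. So the maximizer satisfies $1/q-q=1/\nu$, where $q=e^{-\lambda/(2\nu)}$. This is the $q$ of the theorem, and $\max\varphi=\nu q^{2\nu}\frac{1-q}{1+q}$.

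**Lower bound.** Choose $\ell$ with $\ell_1=0$ and $s_t=q^{2(t-1)}$. Then (13) equals $\max\varphi$. Choose
$$\mu_1=\frac1{1+q},\qquad\mu_t=\frac{1-q}{1+q}\ \ (1<t<T),\qquad\mu_T=\frac{q-(\nu-1)(1-q)}{1+q}.$$
These weights sum to $1$, and $\mu_T\ge0$ because $1-q\le1-q^2=q/\nu$.

The objective defining $\Phi(\ell,\mu)$ is a convex quadratic in $(z_1,\dots,z_T,h_1,\dots,h_T)$. At our point, its derivatives in the $h_t$ vanish by (12). Moreover, $h_t=q^{T-t}$ and $z_{t+1}=h_t/(1+q)$ for $t<T$. This gives $z_{t+1}-z_t=\mu_th_t$, so $z_i=\sum_{t<i}\mu_th_t$ for all $i\le T$. Hence the derivatives in the $z_i$ vanish too. Our point is thus a minimizer, and $V_T\ge\Phi(\ell,\mu)=\max\varphi$.

Finally, for $\lambda>0$, the quantity $\nu\tanh\frac\lambda{4\nu}$ increases strictly to $\lambda/4$ as $\nu\to\infty$. Since $\max_\lambda\lambda e^{-\lambda}/4=1/(4e)$, Theorem 3 follows. ∎

**Corollary 2, part 1.** Discard the visit numbers, and apply (4) to the ridge solutions of the $J+1$ prefixes of the buffer, including the empty one. The proof of (6) uses only that the prefixes are nested and that each task has residual at most $\varepsilon$ at one of them. So (6) and (13) give
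$$\sqrt{L_t(\hat w)}\le(1+\varepsilon)/\sqrt{4e}+\varepsilon\qquad\text{for all }t.$$
Take $\varepsilon=\delta/6$.

**Corollary 2, part 2.** Choose $T'$ with $V_{T'}\ge\frac1{4e}-\frac\delta3$, and let $\mu$ attain $V_{T'}$. Take $c$ and $n_0$ from Theorem 2 for a single pass over $T'$ tasks, with accuracy $\delta/3$.

Given a learner for $T$ tasks, feed it $\lfloor T\mu_t\rfloor$ consecutive copies of each task $t\le T'$, and pad the stream with zero tasks. This defines a learner for $T'$ tasks with the same memory. For large $T$ we have $\lfloor T\mu_t\rfloor/T\ge(1-\delta)\mu_t$ for all $t$. So on some instance the expected average loss is at least
$$(1-\delta)\Big(\frac1{4e}-\frac{2\delta}3\Big)\ge\frac1{4e}-\delta .\qquad∎$$

### C.5 Proof of Theorem 4

**Lower bound.** Take optimal trajectories for the uniform weights, and write $V=V_{\rm uniform}(\tau)$. Let $s^2=(T^2-1)/12$, the variance of a uniform element of $[T]$. For $0\le j\le T$ put
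$$c_j=\frac{j(T-j)}{2Ts^2}.$$
These numbers sum to $1$ and satisfy $c_0=c_T=0$ and $0\le c_j\le2/T$. Sort the particles as $P_1\le\dots\le P_T$, and define the potential $\Psi=\sum_jc_jP_j$. Initially $\Psi=0$.

After one particle jumps, the new sorted positions satisfy $P'_j\le P_{j+1}$ for $j<T$. Hence
$$\Psi'-\Psi\le\sum_{j<T}c_j(P_{j+1}-P_j)=\frac1{Ts^2}\sum_{j=1}^T\Big(j-\frac{T+1}2\Big)P_j\le\frac{\sqrt V}s .$$
The last step is Cauchy–Schwarz, since the positions before the jump have variance at most $V$. Thus $\Psi\le N\sqrt V/s$ at the end.

For the final positions, Jensen's inequality gives $(1-\Psi)^2\le\sum_jc_j(1-P_j)^2\le2V$. So $1\le\sqrt V\,(N/s+\sqrt2)$. Since $\sqrt2\,s\le T/2$,
$$V\ge\frac{s^2}{(N+T/2)^2}=\frac{1-T^{-2}}{3(2k+1)^2}.$$

**Upper bound.** Fix any $\mu$. Cut $[0,1]$ into consecutive intervals of lengths $\mu_1,\dots,\mu_T$, with midpoints $a_1,\dots,a_T$. When particle $t$ has been visited $j\ge0$ times, give it the *virtual position* $a_t+j-1$.

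Under the cyclic schedule, the virtual positions are at all times the midpoints of intervals of lengths $\mu_t$ that tile an interval of length $1$. By the law of total variance, their $\mu$-variance is
$$\frac{1-\sum_t\mu_t^3}{12}\le\frac{1-T^{-2}}{12}.$$
Let the actual position be the positive part of the virtual position, divided by $k-\frac12$. All particles then start at $0$, and taking positive parts does not increase variance.

After $k$ passes the virtual positions are nonnegative and have mean $k-\frac12$. So the actual positions have mean $1$, and the final cost in Definition 2 equals their variance. Hence, for every $\mu$,
$$V_\mu(\tau)\le\frac{1-T^{-2}}{12(k-\frac12)^2}=\frac{1-T^{-2}}{3(2k-1)^2}.\qquad∎$$
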